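# The Sampling Power of Lexicographic Ranking Supermartingales with Lazy Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Lazy lexicographic ranking supermartingales* (lazy LexRSMs) certify almost-sure termination while taking unboundedly negative values. They are known to certify more program texts than non-negative LexRSMs do. We ask whether they also certify more *behaviors*, that is, whether the gain survives arbitrary rewriting of the program.

We answer this for linear programs with rational constants, coin tosses and no nondeterminism. Let $S_n$ and $L_n$ be the classes of input–output distributions of such programs that have an $n$-dimensional linear LexRSM, non-negative for $S_n$ and lazy for $L_n$. We prove
$$S_1\subsetneq L_1\subsetneq S_2\subsetneq L_2\subsetneq\cdots .$$
For $n\ge2$ we characterize both classes exactly: $S_n$ by an inverse-Ackermann moment of the runtime, and $L_n$ by a geometric tail bound one level higher. For programs without input, the characterization of $L_n$ also holds for $n=1$.

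The runtime bounds hold for all fixable LexRSMs of elementary growth. They rest on a transformation of stochastic processes that removes laziness from all dimensions at the cost of one extra dimension.

## 1 Introduction

**Background 1: Lexicographic RSMs and their lower bounds.** A *lexicographic ranking supermartingale* (LexRSM) [1] assigns a vector to each state of a probabilistic program. Each transition must lower one component by 1 in expectation, and must not raise the expectation of any component to its left. To conclude almost-sure termination one also needs a lower bound on the components. This requirement has been weakened in steps.

- *Strongly non-negative* LexRSMs [1] are non-negative everywhere.
- *Generalized* LexRSMs (GLexRSMs) [5] may be negative to the right of the decreasing component, subject to a condition on expectations.
- *Lazy* LexRSMs, due to Takisaka, Zhang, Wang and Liu [15], need to be non-negative only in the decreasing component, subject to a stability condition.

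Lazy LexRSMs are sound for linear maps over linear programs with well-behaved distributions [15]. They have recently been extended to polynomial maps and ω-regular properties [14].

**Background 2: Termination proofs as runtime bounds.** For non-probabilistic programs, the strength of a lexicographic termination proof is well understood. If the ranking function grows in a controlled way, its dimension determines a level of the Ackermann hierarchy that bounds the runtime, and the bound is attained [7, 13]. For LexRSMs, runtime bounds are known under extra assumptions that make the expected runtime finite [1]. We know of no bound that covers every linear program with a linear LexRSM, even a strongly non-negative one.

**Problem: What does a weaker lower bound buy?** The advantage of lazy LexRSMs has so far been shown on fixed control flow graphs. Such a comparison can depend on how the program is written. For instance, one benchmark in [15, §7] has a GLexRSM under one translation into a graph, while under another translation only the lazy algorithms succeed. It is therefore natural to look for a comparison that no rewriting can affect.

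> **KEY PROBLEM:** *Fix the dimension. Is there an input–output behavior that has an implementation with a lazy LexRSM, but none with a strongly non-negative one? Exactly which behaviors does each notion admit?*

The question also arises inside the soundness proof of [15]. That proof tolerates a "harmless" kind of unbounded negativity, which separates $(\varepsilon,\gamma)$-*fixable* from $\varepsilon$-*fixable* LexRSMs. In the example given there, what the certificate gains from its negative values goes unused. We ask whether it can be put to work.

**Contributions.** Let $A_1(m)=2^m$, let $A_2$ be the tower function, and so on. Let $\alpha_1\approx\log$, $\alpha_2\approx\log^*,\dots$ be their inverses. Our contributions are as follows.

- First, we turn every $n$-dimensional $(\varepsilon,\gamma)$-fixable LexRSM, as a stochastic process, into a strongly non-negative one of dimension $n+1$ (Thm. 4.1). We then bound the termination time $T$ for certificates of elementary growth (Thm. 4.4). If the certificate is $\varepsilon$-fixable, then $\alpha_n(T)$ has finite mean. If it is $(\varepsilon,\gamma)$-fixable, then $\alpha_{n+1}(T)$ has an exponential tail. These bounds allow nondeterminism and continuous sampling.

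- Second, we prove the converses for programs with rational constants, coin tosses and no nondeterminism. For $n\ge2$, each runtime bound characterizes the behaviors that have a linear implementation with an $n$-dimensional linear certificate of the corresponding kind (Thms. 5.1 and 5.2). In the lazy case this includes $n=1$ for programs without input. For $n\ge 2$, it follows that GLexRSMs add no behaviors to strongly non-negative LexRSMs, and that the whole gain of laziness comes from one negative value at the terminal location.

- Third, we show that the two hierarchies interleave strictly in every dimension (Thm. 6.1). For example, let $G$ be geometric with parameter $1/2$. The law of $A_{n+1}(G)$ has a linear implementation with an $n$-dimensional linear lazy LexRSM, and none with an $n$-dimensional linear GLexRSM. For $n\ge2$ the gap needs random outputs, as both notions admit the same deterministic functions (Cor. 6.2).

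## 2 Key Observations with Examples

**Negative values can be spent.** A one-dimensional non-negative RSM bounds the expected runtime. The map $\eta$ in Fig. 1 is linear, drops by at least 1 in expectation at every step, and is non-negative until the program has terminated. It is a one-dimensional lazy LexRSM.

```
     c := 1; y := 1;
     loop
ℓ1:    while c ≥ 1 do            η = 3c + 2
ℓ2:      y := 2y;                η = 3c + 1
ℓ3:      c := c − 1              η = 3c
       od;
ℓ4:    if prob(1/2) then exit    η = 1
ℓ5:    else c := y fi            η = 3y + 3
     end
ℓout:                            η = −3y − 3
```
*Fig. 1. The invariant is $c\ge0\wedge y\ge1$, with $c\ge 1$ at $\ell_2$ and $\ell_3$.*

At $\ell_4$, the negative value on the terminating branch pays for refilling $c$ on the other branch. After $k$ passes through the outer loop we have $y\ge A_2(k)$, so $\mathbb P(T>A_2(k))\ge2^{-k}$. Hence $T$, $\log T$, $\log\log T,\dots$ all have infinite mean.

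**A non-negative certificate can only double its budget.** If the value at $\ell_{\rm out}$ must be non-negative, a fair coin can pay for $c:=2c$ and no more. A program that spends $z_k$ units of $c$ in its $k$-th pass then needs an initial budget of $\sum_k2^{1-k}z_k$. This sum is the origin of the moment condition in Thm. 5.1. In §5 we show that the refill rules $c:=2c$ and $c:=y$ are normal forms for the two kinds of certificates.

**One extra dimension pays for all refills.** Each free refill of a component has a fixed chance of sending that component below zero. So refills can be ranked by a flag that records whether the component is still non-negative. Adding one flag per component would double the dimension. However, the flag of component $k$ can be raised again only by a step ranked further left, so it can be charged to component $k-1$. Only the first flag needs a dimension of its own.

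## 3 Preliminaries

**Notations.** We write $f^r$ for the $r$-th iterate of $f$, $a^+$ for $\max(a,0)$, and $\mathbf 1[\varphi]$ for the indicator of $\varphi$. Time intervals are sets of integers. For $m\in\mathbb N=\{0,1,\dots\}$ define
$$A_0(m)=2m,\qquad A_{n+1}(m)=A_n^m(1),\qquad \alpha_n(t)=\min\{m: A_n(m)\ge t\},$$
with $\alpha_n(\infty)=\infty$. For $n\ge1$, induction gives $A_n(m+1)\ge2A_n(m)$ and $A_n(m)\ge A_1(m)>m$. It follows that
$$A_{n-1}^r(m)\le A_n(r+m)\quad(n\ge1),\qquad\qquad \alpha_n(A_1^d(t))\le\alpha_n(t)+d\quad(n\ge2).\tag{1}$$
A function is *elementarily bounded* if it is at most $A_1^d$ for some $d$. Such functions are closed under sums, products and composition.

### 3.1 Instances and Fixability

We recall the process-level notions of [15]. Let $T$ be a stopping time for a filtration $(\mathcal F_t)$. An $n$-dimensional *instance* for $T$ consists of adapted processes $X_t\in\mathbb R^n$ and $\mathsf{Lv}_t\in\{0,\dots,n\}$, where $\mathsf{Lv}_t=0$ if and only if $T\le t$. We call $\mathsf{Lv}_t$ the *level* of time $t$. The *ranking inequality* at $(t,k)$ is
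$$\mathbb E[X_{t+1}[k]\mid\mathcal F_t]\le X_t[k]-\mathbf 1[\mathsf{Lv}_t=k].\tag{2}$$
The instance is a *strongly non-negative LexRSM* (ST-LexRSM) if $X\ge0$ and, for all $t$ and $k$, (2) holds a.s. on $\{k\le\mathsf{Lv}_t\}$.

**Definition 3.1 (fixability [15, Defs. 4.2, 4.6]).** For $\varepsilon>0$ put
$$Y_t[k]=(X_t[k]+\varepsilon)\cdot\mathbf 1[X_t[k]\ge0\text{ and }k\le\mathsf{Lv}_t].$$
The instance is *$\varepsilon$-fixable* if $(Y,\mathsf{Lv})$ is an ST-LexRSM. For $\gamma\in(0,1)$, it is *$(\varepsilon,\gamma)$-fixable* if for all $t$ and $k$, a.s. on $\{k\le \mathsf{Lv}_t\}$, either $Y$ satisfies (2) or
$$Y_t[k]>0\quad\text{and}\quad\mathbb P(Y_{t+1}[k]=0\mid\mathcal F_t)\ge\gamma.\tag{3}$$

Here $Y$ is the $\varepsilon$-fixing of [15], shifted up by $\varepsilon$. We have dropped the side conditions on $X$ that we do not use.

A runtime bound needs some restriction on growth, since a component could otherwise be reset to an arbitrary value. We use a mild one.

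**Definition 3.2 (control).** Let $d,u\in\mathbb N$ with $u\ge1$. An instance is *$(d,u)$-controlled* if $X_0[1]\le u$ a.s. and $\mathbb E[X_t[k]^+]\le A_1^d(t+u)$ for all $t$ and $k$.

### 3.2 Samplers and LexRSM Maps

**Samplers.** A *sampler* is a probabilistic control flow graph (pCFG) of the following form. It has finitely many locations, including $\ell_{\rm in}$ and $\ell_{\rm out}$, finitely many real variables, and finitely many transitions. A transition consists of

- a source location;
- a guard, which is a Boolean combination of polynomial inequalities;
- a polynomial assignment to one variable;
- a distribution over successor locations.

All coefficients and probabilities are rational. A *state* $s$ is a location with a valuation, and $\|s\|$ is the maximum norm of the valuation. Exactly one transition is enabled at each state. At $\ell_{\rm out}$ it is a self-loop that changes nothing. The sampler is *linear* if all its polynomials have degree at most one.

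On input $x\in\mathbb N$ the sampler starts at $s^x=(\ell_{\rm in},x,0,\dots,0)$, and $T_x$ is the time at which it reaches $\ell_{\rm out}$. A *behavior* is a family $\mu=(\mu_x)_{x\in\mathbb N}$ of distributions on $\mathbb N$. The sampler *computes* $\mu$ if, for every $x$, $T_x<\infty$ a.s. and a designated output variable has law $\mu_x$ at termination. We identify a single distribution with the constant family.

Since the assignments are polynomial, there is a constant $\kappa$ such that every run $s_0s_1\dots$ from $s^x$ satisfies
$$\|s_t\|+2\le(x+2)^{\kappa^t}.\tag{4}$$

**LexRSM maps.** An *invariant* $I$ is a set of states that contains every $s^x$ and is closed under transitions. (In [15] it contains all states at $\ell_{\rm in}$. We use a precondition so that a non-negative linear map can depend on the input.)

Give each transition a level in $\{0,\dots,n\}$, with level 0 exactly for the loop at $\ell_{\rm out}$. Let $\mathsf{Lv}(s)$ be the level of the transition enabled at $s$, and let $s'$ denote the random successor of $s$. Consider a map $\eta$ from states to $\mathbb R^n$ such that
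$$\mathbb E[\eta[k](s')]\le\eta[k](s)-\mathbf 1[\mathsf{Lv}(s)=k]\qquad(s\in I,\ 1\le k\le\mathsf{Lv}(s)).$$
Following [15], we name $\eta$ according to the lower bound that it satisfies for all $s\in I$.

- *ST-LexRSM map:* $\eta[k](s)\ge0$ for all $k$.
- *LW-LexRSM map* (leftward non-negative): $\eta[k](s)\ge0$ for $k\le\mathsf{Lv}(s)$.
- *GLexRSM map:* an LW-LexRSM map with $\mathbb E\big[\eta[k](s')\,\mathbf 1[k>\mathsf{Lv}(s')]\big]\ge0$ for $k\le\mathsf{Lv}(s)$.
- *LLexRSM map* (lazy): $\eta[k](s)\ge0$ for $k=\mathsf{Lv}(s)\ge 1$. Moreover, if $k<\mathsf{Lv}(s)$ and $\eta[k](s)<0$, then every successor $s'$ has $\eta[k](s')<0$ or $k>\mathsf{Lv}(s')$.

Each notion in this list implies the next. A map is *linear* if it is affine at each location. It is *moderate* if $\eta[1](s^x)=O(x+1)$ and, for some $d$, $\eta[k](s)\le A_1^d(\lceil\|s\|\rceil)$ for all $k$ and $s$. Linear maps are moderate, and so are polynomial maps with $\eta[1](s^x)=O(x+1)$.

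On input $x$, a map *induces* the instance $X_t=\eta(s_t)$, $\mathsf{Lv}_t=\mathsf{Lv}(s_t)$ for $T_x$. The next lemma adapts [15, Thms. 4.4, 5.3] to samplers. We give the proof because we need constants that do not depend on $x$.

**Lemma 3.3.** *Let $\eta$ be a moderate LLexRSM map over a sampler. There are $d,C,\gamma$ such that, for every input $x$, the induced instance is $(d,C(x+1))$-controlled and $(1,\gamma)$-fixable. If $\eta$ is a GLexRSM map, the instance is $1$-fixable.*

*Proof.* Control follows from (4). Let $\gamma$ be half the least positive probability in the sampler, and let $k\le\mathsf{Lv}_t$.

If $X_t[k]<0$, then $k<\mathsf{Lv}_t$ and $Y_t[k]=Y_{t+1}[k]=0$, so $Y$ satisfies (2).

If $X_t[k]\ge0$, there are two cases. If some successor has $Y_{t+1}[k]=0$, then (3) holds. Otherwise $Y_{t+1}[k]=X_{t+1}[k]+1$ at all successors, and $Y$ inherits (2) from $X$.

For a GLexRSM map, $Y_{t+1}[k]=(X_{t+1}[k]+1)\mathbf 1[k\le\mathsf{Lv}_{t+1}]$. The extra condition gives $\mathbb E[Y_{t+1}[k]\mid\mathcal F_t]\le\mathbb E[X_{t+1}[k]\mid\mathcal F_t]+1$, so (2) is always inherited. ∎

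**Definition 3.4.** $S_n$ (resp. $L_n$) is the class of behaviors computed by a linear sampler that has an $n$-dimensional linear ST-LexRSM map (resp. LLexRSM map).

## 4 Fixable LexRSMs and Their Runtime Bounds

This section concerns general stochastic processes. We begin with the transformation outlined in §2.

**Theorem 4.1 (one extra dimension suffices).** *Let $(X,\mathsf{Lv})$ be an $n$-dimensional $(\varepsilon,\gamma)$-fixable instance for $T$. Take $Y$ from Def. 3.1, put $Y_t[0]=Y_t[n+1]=0$, and define*
$$Z_t[k]=(1+\gamma^{-1})\,Y_t[k-1]+\gamma^{-1}\,\mathbf 1[Y_t[k]>0]\qquad(1\le k\le n+1).$$
*For $t<T$, let $\Lambda_t$ be the least $k\in\{1,\dots,\mathsf{Lv}_t\}$ at which $Y$ violates (2), or $\mathsf{Lv}_t+1$ if there is none. For $t\ge T$, let $\Lambda_t=0$. Then $(Z,\Lambda)$ is an $(n+1)$-dimensional ST-LexRSM for $T$.*

*Proof.* Clearly $Z\ge0$, and $Z$ and $\Lambda$ are adapted. Write $J_t[k]=\mathbf 1[Y_t[k]>0]$. If $k\le\mathsf{Lv}_t$ and $Y_t[k]=0$, then (3) fails. So (2) holds, and it forces $Y_{t+1}[k]=0$ a.s. Thus $J_{t+1}[k]\le J_t[k]$ a.s. on $\{k\le\mathsf{Lv}_t\}$.

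Let $1\le k\le\Lambda_t$. Either $k=1$ or $Y$ satisfies (2) at $(t,k-1)$. In both cases the first summand of $Z[k]$ does not increase in conditional expectation. We distinguish three cases.

1. If $k<\Lambda_t$, then $k\le\mathsf{Lv}_t$, so the second summand does not increase either.
2. If $k=\Lambda_t\le\mathsf{Lv}_t$, then (3) holds at $(t,k)$. So $J_t[k]=1$ and $\mathbb E[J_{t+1}[k]\mid\mathcal F_t]\le1-\gamma$. The second summand drops by at least 1 in expectation.
3. If $k=\Lambda_t=\mathsf{Lv}_t+1$, the first summand drops by at least $1+\gamma^{-1}$ in expectation. The second rises by at most $\gamma^{-1}$. ∎

We next give two lemmas on an arbitrary $m$-dimensional ST-LexRSM $(Z,\Lambda)$. For a stopping time $\sigma$, let $N_k(\sigma)$ be the number of times $t\ge\sigma$ such that $\Lambda_t=k$ and $\Lambda_s\ge k$ for all $s\in[\sigma,t]$. In particular, $N_1(\sigma)$ counts all times of level 1 from $\sigma$ on. The first lemma is standard.

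**Lemma 4.2.** *$\mathbb E[N_k(\sigma)\mid\mathcal F_\sigma]\le Z_\sigma[k]$ on $\{\sigma<\infty\}$.*

*Proof.* It suffices to treat a constant $\sigma=a$. Let $\rho$ be the first $t\ge a$ with $\Lambda_t<k$. Then $Z_{t\wedge\rho}[k]+\#\{s\in[a,t\wedge\rho):\Lambda_s=k\}$ is a supermartingale for $t\ge a$. Drop its first term, which is non-negative, and let $t\to\infty$. ∎

The second lemma shows that, after a short random delay, times of low level occur at a deterministic rate. Times of level 0 are included in the count.

**Lemma 4.3.** *Suppose $\mathbb E[Z_t[k]]\le A_1^d(t+u)$ for all $t$ and $k$, where $u\ge1$. For each $k\in\{1,\dots,m\}$ there are an integer $e$, depending only on $m$ and $d$, and a random integer $\beta\ge u$ such that:*

1. *$\mathbb P(\beta>b)\le2^{1-b}$ for all $b\ge u$;*
2. *for all $b\ge\beta$ and $r\in\mathbb N$, the interval $[b,\,A_{m-k+1}(er+b))$ contains at least $r$ times $t$ with $\Lambda_t\le k$.*

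*Proof.* We use downward induction on $k$. For $k=m$, take $e=1$ and $\beta=u$.

Assume that $e$ and $\beta$ work for some $k\ge2$, and write $A=A_{m-k+1}$. For $a\in\mathbb N$ put
$$b_a=a+2,\qquad r_a=2^{a+1}A_1^d(2b_a).$$
The function $a\mapsto er_a+b_a$ is elementarily bounded. So there is an $e'$ such that $\Phi=A^{e'}$ satisfies $A(er_a+b_a)\le\Phi(a)$ for all $a$.

Call $a\ge u$ *bad* if $\Lambda_t\ge k$ throughout $[a,\Phi(a))$. If $a$ is bad and $\beta\le b_a$, then property 2 gives $N_k(b_a)\ge r_a$. By Lemma 4.2 and Markov's inequality,
$$\mathbb P(a\text{ is bad})\le2^{1-b_a}+A_1^d(b_a+u)/r_a\le2^{-a}.$$

Let $\beta'$ be the least $b\ge u$ such that no $a\ge b$ is bad. A union bound gives property 1 for $\beta'$. For $b\ge\beta'$, each of the disjoint intervals $[\Phi^i(b),\Phi^{i+1}(b))$ with $i<r$ contains a time of level at most $k-1$. By (1), $\Phi^r(b)\le A_{m-k+2}(e'r+b)$. So $e'$ and $\beta'$ work for $k-1$. ∎

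**Theorem 4.4 (runtime bounds).** *Let $n\ge1$, and consider an $n$-dimensional $(d,u)$-controlled instance for $T$.*

*(a) If it is $\varepsilon$-fixable, then $\mathbb E[\alpha_n(T)]\le Cu$.*

*(b) If it is $(\varepsilon,\gamma)$-fixable, then $\mathbb P\big(T>A_n^r(Cu)\big)\le\theta^r$ for all $r\ge1$. In particular, $\mathbb P(\alpha_{n+1}(T)>r+Cu)\le\theta^r$.*

*The integer $C\ge1$ and the constant $\theta<1$ depend only on $n,d,\varepsilon$ and, in (b), $\gamma$.*

*Proof.* The processes $Y$ and $Z$ of Def. 3.1 and Thm. 4.1 satisfy the hypothesis of Lemma 4.3 with a larger constant $d'$ in place of $d$.

(a) Apply Lemma 4.3 to $(Y,\mathsf{Lv})$ with $m=n$ and $k=1$. Put $N=N_1(0)$, so that $\mathbb E[N]\le u+\varepsilon$. The interval $[\beta,A_n(e(N+1)+\beta))$ contains $N+1$ times of level at most 1, and one of them must have level 0. Hence $\alpha_n(T)\le e(N+1)+\beta$. Since $\mathbb E[\beta]\le u+2$, the claim follows.

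(b) Apply Lemma 4.3 to $(Z,\Lambda)$ with $m=n+1$ and $k=2$. The function in property 2 is again $A_n$. Let $H(a)$ be the number of times $t\ge a$ with $\Lambda_t\in\{1,2\}$.

*Step 1.* We show that, for every $a\in\mathbb N$,
$$\mathbb P\big(H(a)\le2Z_a[2]+1+2/\gamma\ \big|\ \mathcal F_a\big)\ge\gamma/4.\tag{5}$$
Let $\rho$ be the first $t\ge a$ with $\Lambda_t\le1$. The event $\{N_2(a)\le2Z_a[2]\}$ lies in $\mathcal F_\rho$. By Lemma 4.2, it has probability at least $1/2$ given $\mathcal F_a$. If $\rho=\infty$ or $\Lambda_\rho=0$, then $H(a)=N_2(a)$.

If $\Lambda_\rho=1$, then $H(a)=N_2(a)+1+H(\rho+1)$, and (3) holds at $(\rho,1)$. So, given $\mathcal F_\rho$, we have $Y_{\rho+1}[1]=0$ with probability at least $\gamma$. In that case $Z_{\rho+1}[1]=0$ and $Z_{\rho+1}[2]\le1/\gamma$. Lemma 4.2 then gives $N_1(\rho+1)=0$ a.s., so $H(\rho+1)=N_2(\rho+1)$. By the same lemma, this number is at most $2/\gamma$ with probability at least $1/2$ given $\mathcal F_{\rho+1}$. Multiplying the three probabilities proves (5).

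*Step 2.* We treat $r=1$. We have $Z_0[2]\le(1+\gamma^{-1})(u+\varepsilon)+\gamma^{-1}$. So (5) gives $\mathbb P(H(0)\le C_0u)\ge\gamma/4$ for an integer constant $C_0$.

Put $b=u+\lceil\log_2(8/\gamma)\rceil$, so that $\mathbb P(\beta>b)\le\gamma/8$. If $H(0)\le C_0u$ and $\beta\le b$, then $T\le A_n(e(C_0u+1)+b)$, as in (a). For a suitable $C$ we obtain
$$\mathbb P(T>A_n(Cu))\le1-\gamma/8.\tag{6}$$

*Step 3.* We treat large $r$. Put
$$g(a)=2^aA_1^{d'}(2a),\qquad h(a)=2g(a)+\lceil2+2/\gamma\rceil .$$
By Markov's inequality, $\mathbb P(Z_a[2]>g(a))\le2^{-a}$ for $a\ge u$. Choose $p\ge 1$ such that $A_n(eh(a)+a)\le A_n^p(a)$ for all $a$. Let $a_i=A_n^{pi}(u)$. This sequence is strictly increasing, and $a_i\ge i+1$.

Let $U_i$ be the event that $Z_{a_i}[2]\le g(a_i)$ and $[a_i,a_{i+1})$ contains at least $h(a_i)$ times with $\Lambda_t\in\{1,2\}$. Then $U_i\in\mathcal F_{a_{i+1}}$. By (5), $\mathbb P(U_i\mid\mathcal F_{a_i})\le\zeta$, where $\zeta=1-\gamma/4$.

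Suppose that $T>a_{2j}$, that $\beta\le a_j$, and that $Z_{a_i}[2]\le g(a_i)$ for all $i\ge j$. By property 2, the events $U_j,\dots,U_{2j-1}$ all occur. Therefore
$$\mathbb P(T>a_{2j})\le\zeta^j+2^{2-a_j}\le3\zeta^j.$$
Together with (6), this gives
$$\mathbb P(T>A_n^r(Cu))\le\min\{1-\gamma/8,\ 3\zeta^{\lfloor r/(2p)\rfloor}\}\qquad(r\ge1).$$
The $r$-th roots of the right-hand side are below 1 and converge to $\zeta^{1/(2p)}<1$. Take $\theta$ to be their supremum. The last assertion of (b) follows from (1). ∎

The theorem applies in the setting of [15]. There, pCFGs may also have nondeterministic branching, bounded nondeterministic assignments and sampling statements. *Well-behavedness* is a tail condition satisfied by all bounded-support and normal distributions. A scheduler is *Δ-deterministic* if it does not randomize its choice of transition.

**Corollary 4.5.** *Fix a linear pCFG in the sense of [15] with integrable sampling distributions, an initial state, and a Δ-deterministic scheduler. Let $\eta$ be an $n$-dimensional linear map.*

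*(a) If the induced instance is a GLexRSM, then $\mathbb E[\alpha_n(T)]<\infty$.*

*(b) If the pCFG is well-behaved and $\eta$ is an LLexRSM map, then $\alpha_{n+1}(T)$ has an exponential tail.*

*Proof.* We have $\mathbb E\|s_{t+1}\|\le\kappa(\mathbb E\|s_t\|+1)$ for a constant $\kappa$, so the instance is controlled. In (a) it is $\varepsilon$-fixable for every $\varepsilon>0$, by [15, Thm. 4.4]. In (b) it is $(\varepsilon,\gamma)$-fixable for some $\varepsilon$ and $\gamma$, by [15, Thm. 5.3]. Now apply Thm. 4.4. ∎

## 5 Characterization of the Sampling Power

We now show that the bounds of Thm. 4.4 determine the two classes.

**Theorem 5.1 (non-negative certificates).** *Let $n\ge2$. The following are equivalent for a behavior $\mu$.*

*(a) $\mu\in S_n$.*

*(b) $\mu$ is computed by a sampler with a moderate $n$-dimensional GLexRSM map.*

*(c) $\mu$ is computed by a sampler with $\mathbb E[\alpha_n(T_x)]=O(x+1)$.*

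**Theorem 5.2 (lazy certificates).** *Let $\mu$ be a behavior. Assume that $n\ge2$, or that $n=1$ and $\mu$ is a single distribution. The following are equivalent.*

*(a) $\mu$ is computed by a linear sampler with an $n$-dimensional linear LW-LexRSM map that is non-negative on its invariant, except for its first component at $\ell_{\rm out}$.*

*(b) $\mu\in L_n$.*

*(c) $\mu$ is computed by a sampler with a moderate $n$-dimensional LLexRSM map.*

*(d) $\mu$ is computed by a sampler for which there are an integer $C\ge1$ and $\theta<1$ such that*
$$\mathbb P\big(T_x>A_n^r(C(x+1))\big)\le\theta^r\qquad\text{for all }x\in\mathbb N,\ r\ge1.$$

In both theorems each item implies the next, by the definitions, Lemma 3.3 and Thm. 4.4. It remains to derive the first item from the last. We split the behavior into stages with worst-case time bounds, and then run the stages on a budget.

### 5.1 Splitting a Behavior into Stages

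A *counter machine* has counters over $\mathbb N$. Its instructions are increment, decrement, reset, copy, zero test and fair coin toss. We regard it as a linear sampler, with the guards $v\ge1$ and $v<1$ for zero tests.

**Lemma 5.3.** *Let a sampler compute $\mu$, and let $q\in(0,\frac12]$ be rational. Let $t_k(x)$ be the least $t$ with $\mathbb P(T_x>t)\le(1-q)^{k+1}$. There are a counter machine $M$ and a constant $d$ with the following properties. On input $(x,k)$ with $k\ge1$, $M$ always halts within*
$$R_k(x)=A_1^d(x+k+t_k(x))$$
*steps, and its output laws $\nu_{x,k}$ satisfy $\mu_x=\sum_{k\ge1}q(1-q)^{k-1}\nu_{x,k}$.*

*Proof.* Fix $x$. Put $w_k=q(1-q)^{k-1}$, and let $\mu^{(k)}(v)$ be the probability that the sampler terminates by time $t_k(x)$ with output $v$. These measures have finite support and increase with $k$.

We define $\nu_k$ inductively so that $\sum_{i\le k}w_i\nu_i\le\mu^{(k)}$ pointwise. Given $\nu_1,\dots,\nu_{k-1}$, the residual
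$$\pi_k=\Big(\mu^{(k)}-\sum_{i<k}w_i\nu_i\Big)\Big/w_k$$
is non-negative. Its mass is at least $((1-q)^{k-1}-(1-q)^{k+1})/w_k=2-q\ge\frac32$.

Let $2^b$ be the least power of two that is at least $2|\operatorname{supp}\pi_k|$. List the values $v$ in increasing order, each repeated $\lfloor2^b\pi_k(v)\rfloor$ times. The list has at least $\frac32 2^b-\frac12 2^b=2^b$ entries. Let $\nu_k$ be the law of a uniform choice among the first $2^b$ entries. Then $\nu_k\le\pi_k$, which completes the induction.

In the limit, $\sum_kw_k\nu_k\le\mu_x$. Both sides have mass 1, so they are equal.

The machine unfolds the computation tree of the sampler, one depth at a time, until it has found $t_1(x),\dots,t_k(x)$. It then builds the lists for $\nu_1,\dots,\nu_k$, and selects an entry of the last one with $b$ coin tosses. Up to depth $t$ the tree has exponentially many nodes, labeled by rationals whose bit length is elementarily bounded in $x+t$. So a Turing machine does all this in time elementarily bounded in $x+k+t_k(x)$. Counter machines simulate Turing machines with elementary overhead [12]. ∎

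After enlarging $d$, we may assume that $M$ keeps $x$ and $k$ in dedicated counters. We may also assume that it begins by incrementing $k$ and resetting its work and output counters. Then its $k$-th call, which we name *stage $k$*, samples $\nu_{x,k}$. Let $\ell_{\rm start}$ and $\ell_{\rm halt}$ be its initial and final locations, with no transition leaving $\ell_{\rm halt}$.

### 5.2 Running a Machine on a Budget

We build two linear samplers from $M$, the *strong* one and the *lazy* one. Both use new variables $c_1,\dots,c_n,y$ and a positive integer $D$ to be chosen later. We call the locations of $M$ *main locations*.

**The common part.** The sampler executes $y:=1$, then $c_1:=D(x+1)$, and enters $\ell_{\rm start}$. For $1\le j\le n$, let $\Gamma_j$ be the guard "$c_j\ge1$, and $c_i<1$ for all $i>j$". Let $\Gamma_0$ be "$c_i<1$ for all $i$". These guards partition the valuations.

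Each transition $\tau$ of $M$ is replaced by $n$ paths through fresh locations. The $j$-th path, called a *$j$-round*, is entered under $\Gamma_j$ and the guard of $\tau$. It has four transitions:

1. $c_{j+1}:=y$, or no change if $j=n$;
2. $y:=2y$;
3. the assignment of $\tau$;
4. $c_j:=c_j-1$, with the successor distribution of $\tau$.

If $\Gamma_0$ holds at a main location other than $\ell_{\rm halt}$, the sampler *aborts* by moving to $\ell_{\rm out}$.

**The strong sampler.** Here $q=\frac12$. At $\ell_{\rm halt}$ the sampler moves to $\ell_{\rm out}$ with probability $\frac12$, and otherwise to a new location $\ell_{\rm re}$. There it executes $c_1:=2c_1$ and returns to $\ell_{\rm start}$.

**The lazy sampler.** At $\ell_{\rm halt}$ we add a self-loop that changes nothing, and replace it by rounds like any other transition of $M$. So the sampler idles until $\Gamma_0$ holds. It then moves to $\ell_{\rm out}$ with probability $q$, and otherwise to $\ell_{\rm re}$. There it executes $c_1:=y$ and returns to $\ell_{\rm start}$.

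**Lemma 5.4.** *The strong sampler has an $n$-dimensional linear ST-LexRSM map. The lazy sampler has a map as in Thm. 5.2(a).*

*Proof.* The invariant states that all $c_i\ge0$, that $y\ge1$ except at $\ell_{\rm in}$, that $x\ge0$ at the two initial locations, and that $c_j\ge1$ inside a $j$-round. It is closed under transitions.

The transitions of a $j$-round get level $j$. All others, except the loop at $\ell_{\rm out}$, get level 1. At the main locations put
$$\eta=(4c_1+3,\ 4c_2,\ \dots,\ 4c_n).$$
After $i\in\{1,2,3\}$ steps of a $j$-round, use the same expression with $i$ subtracted from component $j$. Each step of the round then lowers component $j$ by exactly 1 and leaves the components to its left unchanged.

At the remaining locations, components $2,\dots,n$ are zero. The first component is $4D(x+1)+5$ at $\ell_{\rm in}$ and $4D(x+1)+4$ at the next location. Its other values are as follows.

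| | $\ell_{\rm re}$ | $\ell_{\rm out}$ |
|---|---|---|
| strong | $8c_1+4$ | $0$ |
| lazy | $4y+4$ | $-\frac{1-q}{q}(4y+4)$ |

The initial steps and the step from $\ell_{\rm re}$ lower $\eta[1]$ by exactly 1, and an abort lowers it by at least 3. The toss at $\ell_{\rm halt}$ leads from $4c_1+3$ to an expected value of $4c_1+2$ in the strong sampler, and of $0$ in the lazy one. The sign conditions follow from the invariant. ∎

On actual runs the $c_i$ and $y$ are natural numbers. The next lemma measures how far a budget goes.

**Lemma 5.5.** *Consider consecutive rounds, with no visit to $\ell_{\rm re}$ between them.*

*(a) If they start with $(c_1,\dots,c_n)=(z,0,\dots,0)$ and continue as long as $\Gamma_0$ fails, then they end after finitely many rounds, with $y\ge A_n(z)$.*

*(b) If $n\ge2$, then at most $\alpha_n(R)+1$ of any $R$ consecutive rounds are 1-rounds.*

*Proof.* A *$j$-cycle* is a $j$-round together with the following rounds, up to the first moment at which $c_{j+1}=\dots=c_n=0$. We claim that a $j$-cycle started with $y=y_0$ is finite and ends with $y\ge A_{n-j}(y_0)$.

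An $n$-cycle is a single round, which doubles $y$. For $j<n$, a $j$-cycle is one round followed by exactly $y_0$ many $(j+1)$-cycles. By induction it ends with $y\ge A_{n-j-1}^{y_0}(1)=A_{n-j}(y_0)$, as claimed.

So $z$ consecutive 1-cycles end with $y\ge A_{n-1}^z(1)=A_n(z)$. This proves (a).

For (b), suppose the $R$ rounds include $z+1\ge2$ many 1-rounds. Then they include $z$ complete 1-cycles. The last of these starts with a value $y_0\ge A_n(z-1)$, and it has more than $y_0$ rounds because $n\ge2$. Hence $R>A_n(z-1)$, that is, $z\le\alpha_n(R)$. ∎

### 5.3 Choosing the Initial Budget

If the sampler never aborts, it stops after stage $k$ with probability $q(1-q)^{k-1}$, and its output then has law $\nu_{x,k}$. By Lemma 5.3 it computes $\mu$. By Lemma 5.4, it therefore suffices to choose $D$ so that no abort occurs.

Fix $x$, and write $t_k=t_k(x)$ and $R_k=R_k(x)$. Put
$$z_k=\alpha_n(R_k)+2\quad\text{if }n\ge2,\qquad\qquad z_k=R_k+1\quad\text{if }n=1.$$
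The rounds that simulate stage $k$ lower $c_1$ by at most $z_k-1$. For $n\ge 2$ this is Lemma 5.5(b), and for $n=1$ it is immediate. So stage $k$ does not abort if it starts with $c_1\ge z_k$.

*Proof of Thm. 5.1, (c)⇒(a).* Use the strong sampler. Minimality of $t_k$ gives $\mathbb P(T_x\ge t_k)>2^{-k-1}$. For $i\ge1$, let $k_i$ be the least $k$ with $\alpha_n(t_k)\ge i$, if there is one. Then
$$\sum_{k:\ \alpha_n(t_k)\ge i}2^{-k}\le2^{1-k_i}\le4\,\mathbb P(T_x\ge t_{k_i})\le4\,\mathbb P(\alpha_n(T_x)\ge i).$$
Summing over $i$ gives $\sum_k2^{-k}\alpha_n(t_k)\le4\,\mathbb E[\alpha_n(T_x)]=O(x+1)$.

By (1) and the inequality $\alpha_n(t+1)\le\alpha_n(t)+1$, we have $z_k\le\alpha_n(t_k)+x+k+d+2$. So we can choose $D$ with
$$D(x+1)\ge\sum_{k\ge1}2^{1-k}z_k\qquad\text{for all }x.$$
We claim that stage $k$ starts with $c_1\ge\sum_{i\ge k}2^{k-i}z_i$, which is at least $z_k$. This holds for $k=1$. Subtracting at most $z_k$ and then doubling takes the claim from $k$ to $k+1$. So no stage aborts. ∎

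*Proof of Thm. 5.2, (d)⇒(a).* Use the lazy sampler, with $q$ so small that $\theta\le(1-q)^2$. Put $u=C(x+1)$. Since $\theta^k\le(1-q)^{k+1}$, we have $t_k\le A_n^k(u)$. Also $x+k\le A_n^k(u)$. Therefore
$$R_k\le A_1^{d+1}(A_n^k(u)).$$
Each stage starts with $c_2=\dots=c_n=0$. By Lemma 5.5(a), if no earlier stage aborts, then stage $k$ starts with $c_1\ge A_n^{k-1}(D(x+1))$.

Let $n\ge2$. By (1) and the strict monotonicity of $A_n$,
$$z_k\le A_n^{k-1}(u)+d+3\le A_n^{k-1}(u+d+3).$$
So $D=C+d+3$ suffices.

Let $n=1$. As $\mu_x$ does not depend on $x$, we let $M$ always work with input $0$, so that $u=C$. Then $z_k\le A_1^{k+d+2}(C)$, and $D=A_1^{d+3}(C)$ suffices. ∎

## 6 The Hierarchy and Other Consequences

The following theorem answers the first half of the key problem in every dimension.

**Theorem 6.1 (strict interleaving).** *For every $n\ge1$ we have $S_n\subsetneq L_n\subsetneq S_{n+1}$. More precisely, let $\mathbb P(G=k)=2^{-k}$ for $k\ge1$.*

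*(a) The law of $A_{n+1}(G)$ is in $L_n$, but no sampler with a moderate $n$-dimensional GLexRSM map computes it.*

*(b) The law of $A_{n+1}(G^2)$ is in $S_{n+1}$, but no sampler with a moderate $n$-dimensional LLexRSM map computes it.*

*Proof.* The inclusion $S_n\subseteq L_n$ holds by definition. If $\mu\in L_n$, then Lemma 3.3 and Thm. 4.4(b) give $\mathbb E[\alpha_{n+1}(T_x)]=O(x+1)$. So $\mu\in S_{n+1}$ by Thm. 5.1.

*Membership.* For $m\ge1$, nested loops compute $A_m(k)$ in $O(A_m(k))$ steps. This follows by induction on $m$, because $A_m(i+1)\ge2A_m(i)$.

So the first law has a sampler with $T\le A_{n+1}(G+j)=A_n^G(A_{n+1}(j))$ for a constant $j$. This sampler satisfies Thm. 5.2(d) with $C=A_{n+1}(j)$ and $\theta=\frac12$. Likewise, the second law has a sampler with $\alpha_{n+1}(T)\le G^2+j$. It satisfies Thm. 5.1(c) in dimension $n+1$.

*Non-membership.* Take any sampler for either law, and run it on input 0. Write its output as $A_{n+1}(W)$, so that $W$ is distributed as $G$ or as $G^2$. By (4), there is a $d$ with $A_{n+1}(W)\le A_1^d(T)\le A_n^d(T)$. Since $A_n^d$ is strictly increasing,
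$$T\ge A_{n+1}(W-d)\qquad\text{whenever }W>d.$$

In (a), this gives $\alpha_n(T)\ge A_{n+1}(W-d-1)\ge2^{W-d-1}$ on $\{W>d\}$. So $\mathbb E[\alpha_n(T)]=\infty$, and Thm. 4.4(a) excludes the map.

In (b), it gives $\mathbb P(\alpha_{n+1}(T)\ge k^2-d)\ge2^{-k}$ for all large $k$. So $\alpha_{n+1}(T)$ has no exponential tail, and Thm. 4.4(b) excludes the map. ∎

The proof also shows that the extra dimension in Thm. 4.1 cannot be avoided if the resulting instance is to be controlled. On the other hand, the gap closes when outputs are deterministic or the dimension is unbounded.

**Corollary 6.2.**

*(a) Let $n\ge2$, and suppose each $\mu_x$ is a point mass. Then $\mu\in L_n$ if and only if $\mu\in S_n$.*

*(b) $\bigcup_nS_n=\bigcup_nL_n$. This is the class of behaviors computed by a sampler for which some primitive recursive $f$ satisfies $\mathbb P(T_x>f(x,k))\le2^{-k}$ for all $x$ and $k$.*

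*Proof.* (a) Let $\mu\in L_n$. By Thm. 5.2(d) with $r=1$, some run of positive probability terminates within $A_n(C(x+1))$ steps, and its output is the correct value. A breadth-first search on a counter machine finds such a run with elementary overhead. By (1), this machine satisfies Thm. 5.1(c).

(b) The unions agree by Thm. 6.1, and Thm. 5.2(d) provides $f$. Conversely, by Ackermann's majorization theorem, every primitive recursive $f$ satisfies $f(x,k)\le A_n(x+k+3)$ for some $n\ge2$. Then $\mathbb P(\alpha_n(T_x)>x+k+3)\le2^{-k}$, so Thm. 5.1(c) holds. ∎

Finally, the moment bound is exact even without rewriting the program, provided the certificate may depend on the history. This is a lexicographic counterpart of the equivalence between RSMs and finite expected runtime [2, 6].

**Proposition 6.3.** *Let $n\ge2$, and let $\mathcal F_0$ be trivial. A stopping time $T$ has an $n$-dimensional ST-LexRSM that is $(d,u)$-controlled for some $d,u$ if and only if $\mathbb E[\alpha_n(T)]<\infty$.*

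*Proof.* An ST-LexRSM is 1-fixable, because $Y\le X+1$ with equality when $k\le\mathsf{Lv}_t$. So Thm. 4.4(a) gives one direction.

For the other, run the counters of §5.2 forever, one round per time step, starting from $c_1=\infty$, $c_2=\dots=c_n=0$ and $y=1$. Say that round $t$ is a $j_t$-round. For $i\ge2$, let $c_i(t)\le2^t$ be the value of $c_i$ before this round. Put $\mathsf{Lv}_t=j_t\mathbf 1[t<T]$ and
$$X_t[1]=\mathbb E\big[\#\{s\in[t,T):j_s=1\}\ \big|\ \mathcal F_t\big],\qquad X_t[i]=c_i(t\wedge T)\quad(i\ge2).$$
By Lemma 5.5(b), $\mathbb E[X_t[1]]\le\mathbb E[\alpha_n(T)]+1$. Since $X_0[1]$ is constant, the instance is controlled. For $k\le\mathsf{Lv}_t$, (2) holds with equality. ∎

## 7 Related Work

LexRSMs were introduced in [1], which also derives polynomial bounds on the expected runtime when the expected increase of each component is suitably bounded. Tail bounds are known from RSMs with bounded differences [4] and from supermartingales for higher moments [10]. All these settings have finite expected runtime. Thm. 4.4 assumes only elementary growth, and Thms. 5.1 and 5.2 show that its bounds are exact already for linear programs.

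Lazy LexRSMs and both notions of fixability are due to [15]. The idea that a step satisfying (3) acts as a coin toss is theirs; Thm. 4.1 turns it into an explicit non-negative certificate. It is shown in [15] that, for linear maps over linear well-behaved programs, the expectation condition of GLexRSMs [5] is not needed for soundness. Thms. 5.2(a) and 6.1 show that dropping this condition strictly enlarges the class of behaviors in each dimension. The work [14] extends the soundness of lazy certificates, and [9] compares the verification power of several supermartingales for ω-regular properties. Both study certificates for a given system, whereas we quantify over all implementations of a behavior.

Lemma 4.3 is a probabilistic analogue of the length function theorems of [7, 13], and the counters in §5.2 generalize the running example of [13]. Characterizing a class of programs by a runtime bound, through a clocked simulation, goes back to Meyer and Ritchie [11]. The decomposition in Lemma 5.3 is in the spirit of Knuth and Yao [8]. Breuvart, Dal Lago and Herrou [3] likewise use finite approximations to describe the distributions definable in probabilistic extensions of Gödel's System T. They also find that calculi can differ on distributions while agreeing on functions. The main new ingredients here are the merging of flags in Thm. 4.1, the probabilistic runtime bounds, and the two refill rules that match these bounds dimension by dimension.

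## 8 Conclusion

For linear samplers with linear certificates, lazy lower bounds admit strictly more behaviors than non-negative ones of the same dimension, and strictly fewer than non-negative ones of the next dimension. We characterized both classes by runtime bounds for $n\ge2$, and the lazy class of single distributions for $n=1$.

Two cases remain without an exact characterization: $S_1$, and $L_1$ with inputs. There the elementary overhead of Lemma 5.3 is too large. In particular, we do not know whether every distribution that has a linear sampler with finite expected runtime belongs to $S_1$.
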